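# The Redundancy of Polynomial-Time Sequential Codes for Unrestricted State Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers stochastic rules in which $M$ attribute vectors are divided arbitrarily into $S$ states, each state having its own distribution on $\alpha$ classes. Up to logarithmic factors, a Minimum Description Length (MDL) code over all such divisions has total redundancy at most $M+S\alpha$, but it compares exponentially many models. We construct a polynomial-time sequential code whose total redundancy, again up to logarithmic factors, is at most
$$S\alpha+\min\{M\sqrt\alpha,\ S\sqrt{M\alpha}+M\sqrt S\}.$$
The classes are assumed independent given the sequence of attribute vectors. Nothing is assumed about the probabilities, the sizes of the states, or their separation.

Under the bipartite planted clique conjecture, this bound has the optimal exponent among polynomial-time sequential codes whenever $M\le S\max(S,\alpha)$, for polynomially related parameters and at least $M\alpha$ examples. Under the same conjecture, the worst-case price of polynomial time is a factor $\sqrt S$, and the exponent $1/2$ is exact.

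## 1 INTRODUCTION

The aim of this paper is to find how well a stochastic rule can be learned in polynomial time when its model is an arbitrary state decomposition.

Suppose that a database system must infer one attribute of a record, the class, from the vector of the other attributes, which we call the context. A separate distribution for each context needs too many examples, so the contexts are grouped into states that share a distribution. Suzuki [1] proposed choosing the grouping by the MDL principle. He measured the quality of learning by Davisson's redundancy [2], and bounded the total redundancy by
$$\frac{S(\alpha-1)}2\log n+\log|G|+O(1),\tag{1}$$
where $n$ is the number of examples and $G$ is the model set. He also counted the groupings and concluded that $G$ has to be restricted in practice. We ask what a polynomial-time learner can achieve if $G$ is left unrestricted.

Earlier work approaches this question from several sides. The empirical entropy can be minimized over all groupings in polynomial time for two classes [3], but the problem is APX-hard in general [4]. A logarithmic approximation of the excess entropy is known for equally frequent contexts [5]. It does not give a bound like (1), because sampling noise alone can make the excess code length of the true model of order $M\alpha$.

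Our rules are also conditional probability tables of low rank. For these, near-optimal Kullback–Leibler risk is attained by a nonconvex likelihood maximization [6]. The polynomial-time methods of [7,8] control the $L_1$ error, from which one can deduce only a redundancy growing like $\sqrt n$. Spectral clustering of block Markov chains [9] assumes a fixed number of clusters and probabilities of comparable size.

The closest results concern spherical Gaussian mixtures. Vempala and Wang [10] project onto a low-dimensional space and then compare distances. Even, Giraud and Verzelen [11] found, for low-degree polynomials in high dimension, the two separation scales that reappear in our lower bound. In a table of counts, however, the noise level of each entry is itself unknown, and small probabilities matter for the code length. Testing contexts in pairs does not overcome this: comparing two arbitrary distributions takes order $\alpha^{2/3}$ examples [12], whereas we pay only $\sqrt\alpha$ per context.

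Our main result (Theorem 2) is a code that learns the states and the noise levels together. It comes within logarithmic factors of the minimax redundancy when $M\le\max(\alpha,S\sqrt\alpha)$, and within a further factor $\sqrt S$ in general. We then prove a lower bound from the bipartite planted clique conjecture (Theorem 4). The two bounds have the same exponent when $M\le S\max(S,\alpha)$.

## 2 DISCUSSION WITHOUT COMPLEXITY ASSUMPTIONS

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 THE MINIMAX REDUNDANCY

Fix a sequence of contexts $x_1,\dots,x_n$ with at most $M$ distinct values. A rule with $S$ states gives each context $x$ a distribution $p_x$ on $\alpha\ge2$ classes, with at most $S$ distinct distributions in all. The classes $y_i\sim p_{x_i}$ are independent.

A *sequential code* computes a distribution $Q_i$ for $y_i$ from $x_i$ and the earlier examples. Its total redundancy is
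$$\sum_{i=1}^n E\,D(p_{x_i}\|Q_i),\tag{2}$$
where $D$ is the Kullback–Leibler information. This is the expected code length minus the entropy. The *worst redundancy* is the supremum of (2) over context sequences and rules.

Polynomial time means polynomial in $n$ and $\alpha$. We count real arithmetic operations, and treat the eigendecomposition of a symmetric matrix as a polynomial-time step.

The following benchmark is standard.

**Theorem 1** *Let $2\le S\le M$ and $n\ge M\alpha$. With no limit on computation, the smallest worst redundancy lies between $c(M+S\alpha)$ and $C(M+S\alpha)\log n$.*

For the upper bound, mix uniformly over the $S^M$ assignments of contexts to states, using the Dirichlet$(1/2)$ code of [1] in each state.

For the lower bound, draw the contexts uniformly. The redundancy averaged over a random rule is at least the mutual information between the rule and the examples. Form $S$ states of nearly equal size and $\lfloor\alpha/2\rfloor$ pairs of classes. Each state chooses a pair uniformly and emits the member specified by a hidden random bit for that state and pair. Each bit is revealed with probability at least $1-1/e$, which gives $cS\alpha$. Giving each context one of two deterministic classes at random gives $cM$.

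### 2.2 A POLYNOMIAL-TIME CODE FOR THE INPUT-OUTPUT RELATION

Put $\Lambda=\log(3n\alpha)$ and
$$\Gamma(M,S,\alpha)=S\alpha+\min\{M\sqrt\alpha,\ S\sqrt{M\alpha}+M\sqrt S\}.\tag{3}$$

**Theorem 2** *There is a deterministic polynomial-time sequential code, given only $n$ and $\alpha$, whose worst redundancy is at most $C\Lambda^9\,\Gamma(M,S,\alpha)$ for all $M$ and $S$.*

(Appendix A contains the proof.)

**Example 1** *Let $\alpha=S$ and $M=S^2$, and ignore logarithms. Coding every context separately costs $S^3$, exhaustive MDL costs $S^2$, and Theorem 2 gives $S^{5/2}$. If instead $\alpha\ge M$, Theorem 2 matches exhaustive MDL for every $S$.*

The code is built on a procedure that estimates the distribution of a single context $x_0$. The procedure keeps a set $B$ of contexts that may share the state of $x_0$, and uses their mean as its current estimate of the noise level. We show that a round either discards half of $B$ or improves this estimate.

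The input is a set $\mathcal X\ni x_0$ of contexts with $t$ observed classes each, and two integers $1\le d\le\alpha$ and $\tau\ge1$. The observations of each context are cut into $\lceil C\Lambda^3\rceil$ batches of size $b=\lfloor t/\lceil C\Lambda^3\rceil\rfloor$. The symbols $Z_x,Z_x'$ denote the count vectors of batches of $x$ that have not been used before. They have mean $\lambda_x=bp_x$ and covariance at most $\operatorname{diag}(\lambda_x)$.

Write $\lambda_*=\lambda_{x_0}$. For a positive vector $w$, put $W=\operatorname{diag}(w)$ and $\|v\|_w^2=\sum_yv(y)^2/w(y)$. To *estimate a statistic with offset $e$* means to compute it $\lceil C\Lambda\rceil$ times from new batches, take the median, and add $e$.

**Algorithm 1**

**begin**

Set $B:=\mathcal X$. The context $x_0$ is never discarded. Repeat the following round $\lceil C\Lambda^2\rceil$ times.

1. Output $\hat\mu:=|B|^{-1}\sum_{x\in B}Z_x$, and put $w(y):=\hat\mu(y)+\tau/\alpha$.

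2. Let $\hat T_x$ estimate $\sum_yZ_x(y)/w(y)$ with offset $4\alpha$. Keep in $B$ only the $x$ with $1/3\le\hat T_x/\hat T_{x_0}\le3$.

3. Fix the count vector $z$ of a new batch of $x_0$. Keep only the $x$ with $\|Z_x-z\|_w^2\le C\Lambda\hat T_{x_0}$.

4. Let $\hat A$ be the symmetric part of
$$\sum_{x\in B}W^{-1/2}(Z_x-z)(Z'_x-z)^{\mathsf T}W^{-1/2}.$$
Let $U_0$ be spanned by eigenvectors for its $d$ largest eigenvalues, and put $U:=W^{1/2}U_0$.

5. Set $\bar w:=w$. Let $P$ always denote the orthogonal projection onto $\bar W^{-1/2}U$, where $\bar W=\operatorname{diag}(\bar w)$. While some $y$ has $P_{yy}>\tau\bar w(y)$, double $\bar w(y)$. Then put $K:=\bar W^{-1/2}P\bar W^{-1/2}$.

6. Let $\hat s_x$ estimate $\sum_{y,y'}K_{yy'}^2Z_x(y)Z'_x(y')$ with offset $136\tau^2$. Keep only the $x$ with $\hat s_x\le3\hat s_{x_0}$, and put $\rho:=\sqrt{\hat s_{x_0}}$.

7. Let $\hat\Delta_x$ estimate $(Z_x-Z_{x_0})^{\mathsf T}K(Z'_x-Z'_{x_0})$ with offset $64\rho$. Keep only the $x$ with $\hat\Delta_x\le96\rho$.

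**end.**

Steps 4 and 7 follow the plan of [10]. The two independent copies in Step 4 play the role of diagonal deletion in [13]. Step 5 is a leverage-reducing reweighting in the manner of [14], and we analyze it by a determinant argument as in [15]. Steps 6 and 7 are weighted collision statistics, as in [12].

**The code.** The first class of each context is coded uniformly. Suppose that a context $x_0$ has just received its $t$-th example, where $t$ is a power of two. Let $\mathcal X$ consist of the contexts that have at least $t$ examples so far, and take the first $t$ of each.

Run Algorithm 1 for every $d$ that is $\alpha$ or a power of two below $\alpha$, and for every power of two $\tau\le C\Lambda^3(n+\alpha)$. Each output gives a candidate
$$\hat p(y)=\frac{\hat\mu(y)+1/\alpha}{b+1}.\tag{4}$$
Add the uniform distribution, which is the only candidate if $b=0$. Code the next $t$ classes of $x_0$ by the Bayes mixture of these $O(\Lambda^4)$ candidates with equal prior weights.

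### 2.3 THE INTER-ATTRIBUTE RELATION

Now let the examples be independent, identically distributed records of $R$ attributes, the $j$-th taking $\alpha_j$ values. Suppose that the conditional distribution of attribute $j$ given the preceding attributes has $S_j$ states. Put $M_j=\min\{n,\prod_{i<j}\alpha_i\}$.

**Theorem 3** *There is a sequential code for the records, running in time polynomial in $n$, $R$ and $\max_j\alpha_j$, whose total redundancy for every such rule is at most*
$$C\sum_{j=1}^R\log^9(3n\alpha_j)\,\Gamma(M_j,S_j,\alpha_j).$$

To see this, condition on the first $j-1$ attributes of all the records, apply Theorem 2 to attribute $j$, and sum over $j$.

## 3 DISCUSSION UNDER THE BIPARTITE PLANTED CLIQUE CONJECTURE

### 3.1 A LOWER BOUND

A code need not find the best model, so the hardness of model selection [4] does not bound its redundancy. We use instead the following form of the bipartite planted clique conjecture of Brennan and Bresler [16].

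**Assumption 1** *Let $m_1,m_2$ be polynomially related, with $k_1=o(\sqrt{m_1})$ and $k_2=o(\sqrt{m_2})$. No randomized polynomial-time test distinguishes the following two distributions, for all large sizes, with error probabilities summing to at most $1/3$:*

- *a uniformly random $m_1\times m_2$ binary matrix;*
- *such a matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one.*

**Theorem 4** *Let $M,S,\alpha,n$ be fixed positive integer powers of an integer $\nu$, with $S\le M$ and $n\ge M\alpha$, and let $\varepsilon>0$. Under Assumption 1, no polynomial-time sequential code, even a randomized one, has worst redundancy at most*
$$\nu^{-\varepsilon}\min\{M\sqrt\alpha,\ S\sqrt{M\alpha}\}\tag{5}$$
*for all large $\nu$.*

(Appendix B contains the proof.)

A single planted submatrix affects the code length too little to force the code to find it. We therefore hide it among nearly $S$ others that we generate ourselves. The code cannot tell which one was given to us, and it must learn most of them.

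### 3.2 THE PRICE OF POLYNOMIAL TIME

**Theorem 5** *Take the parameters as in Theorem 4, grant Assumption 1, and disregard factors $\nu^{\varepsilon}$ with $\varepsilon$ arbitrarily small.*

1. *If $M\le S\max(S,\alpha)$, the best worst redundancy of polynomial-time sequential codes is $S\alpha+\min\{M\sqrt\alpha,S\sqrt{M\alpha}\}$.*
2. *These codes attain the minimax redundancy if $M\le\max(\alpha,S\sqrt\alpha)$. They miss it by a power of $\nu$ if $\max(\alpha,S\sqrt\alpha)<M<S^2\alpha$.*
3. *Their best worst redundancy never exceeds the minimax redundancy by more than a factor $\sqrt S$. This factor is attained at $\alpha=S$, $M=S^2$.*

For the first claim, $M\sqrt\alpha\le S\sqrt{M\alpha}$ when $M\le S^2$, and $M\sqrt S\le S\sqrt{M\alpha}$ when $M\le S\alpha$. In either case (3) agrees with the lower bounds of Theorems 1 and 4. The second claim follows by comparing (3) and (5) with $M+S\alpha$. The third follows from $\Gamma\le2\sqrt S(M+S\alpha)$ and the first claim.

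Table 1: Total redundancy in the range of Theorem 5(1)

| Number of contexts | Unlimited computation | Polynomial time |
|---|---|---|
| $M\le\max(\alpha,S\sqrt\alpha)$ | $S\alpha$ | $S\alpha$ |
| $\max(\alpha,S\sqrt\alpha)\le M\le S^2$ | $M+S\alpha$ | $M\sqrt\alpha$ |
| $\max(\alpha,S^2)\le M\le S\alpha$ | $S\alpha$ | $S\sqrt{M\alpha}$ |

## 4 Concluding Remarks

We have obtained:

- a polynomial-time code for all state decompositions, for both the input-output and the inter-attribute relation, with no condition on the probabilities; and
- a conditional lower bound for sequential codes, which has the same exponent when $M\le S\max(S,\alpha)$ and identifies $\sqrt S$ as the worst-case price of polynomial time.

Three questions remain open:

1. What is the exponent when $M>S\max(S,\alpha)$? Higher moments may help in that range.
2. Does Theorem 2 extend to Markov sources, whose contexts depend on earlier classes?
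3. Does Theorem 4 extend to block compressors that make no sequential predictions?

## Appendix A Proof of Theorem 2

For nonnegative vectors put $h^2(u,v)=\sum_y(\sqrt{u(y)}-\sqrt{v(y)})^2$. Then $h$ is a metric, and $h^2(u,v)\le\|u-v\|_1$. We may assume $S\le M\le n$.

Consider one call of Algorithm 1 with $b\ge1$. Let $\mathcal T$ be the set of contexts in $\mathcal X$ that share the state of $x_0$, and put $m=|\mathcal T|$. Call $(d,\tau)$ *admissible* if one of the following holds, where $C_2$ is a sufficiently large constant:
$$d=\alpha,\qquad \tau\ge C_2\Lambda^3\Big(\sqrt\alpha+\frac\alpha m\Big);\tag{A.1}$$
$$\min(S,\alpha)\le d\le2S,\qquad \tau\ge C_2\Lambda^3\Big(\sqrt S+\frac{\alpha+\sqrt{M\alpha}}m\Big).\tag{A.2}$$
We first show that, for an admissible pair, with probability at least $1-1/n$,
$$\text{some output satisfies }h^2(\hat\mu,\lambda_*)\le C\tau.\tag{A.3}$$

### Tools

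Each step is analyzed conditionally on the earlier batches. Each probabilistic bound below fails with probability at most $e^{-C'\Lambda}$, where $C'$ can be made as large as we wish by raising the constants. A union bound therefore lets us assume that all of them hold.

First, suppose a statistic has mean $a\ge0$ and variance at most $(a+e)^2/16$. By the inequalities of Chebyshev and Hoeffding, its estimate $\hat a$ with offset $e$ satisfies
$$\tfrac12(a+e)\le\hat a\le\tfrac32(a+e).\tag{A.4}$$

Second, let $X,X'$ be independent and identically distributed, with mean $u$ and covariance at most $\Sigma$. For symmetric $F$, expanding the product gives
$$\operatorname{Var}(X^{\mathsf T}FX')\le2u^{\mathsf T}F\Sigma Fu+\operatorname{tr}(F\Sigma F\Sigma).\tag{A.5}$$

Third, we use the matrix Bernstein inequality [17]. Let $X_i$ be independent centered matrices, with dimensions at most $\alpha$ and norms at most $L$. If $\|\sum E X_iX_i^{\mathsf T}\|$ and $\|\sum E X_i^{\mathsf T}X_i\|$ are at most $v$, then
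$$\Big\|\sum X_i\Big\|\le C(\sqrt{v\Lambda}+L\Lambda).\tag{A.6}$$
We also apply this when $\|X_i\|\le L$ holds only with the high probability described above. Our summands are always bounded by a fixed polynomial in $n\alpha$, so truncating them at $L$ shifts the mean of the sum by less than one.

### Steps 1 to 3

Consider a round that starts with $B=B_0\supseteq\mathcal T$. Let $\mu$ be the mean of $\lambda_x$ over $B_0$. The scalar Bernstein inequality gives
$$\big(\sqrt{\hat\mu(y)}-\sqrt{\mu(y)}\big)^2\le C\Lambda/m\le\tau/\alpha$$
for every $y$. Hence
$$\mu\le2w,\qquad h^2(\hat\mu,\mu)\le\tau.\tag{A.7}$$

The statistic of Step 2 has mean $T_x=\sum_y\lambda_x(y)/w(y)$. Its variance is at most $\alpha T_x$, because $w\ge1/\alpha$, so (A.4) applies. All of $\mathcal T$ survives, and every survivor has $T_x+4\alpha$ within a factor 9 of $T_{x_0}+4\alpha$.

By (A.7), the mean of $T_x$ over $B_0$ is at most $2\alpha$. If $T_{x_0}>68\alpha$, every survivor has $T_x>4\alpha$, and so at most half of $B_0$ survives. Otherwise we call the round *regular*, and all survivors have $T_x\le C\alpha$.

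The vector $\xi_x=W^{-1/2}(Z_x-\lambda_x)$ is a sum of independent centered vectors of norm at most $2\sqrt{\alpha/\tau}$, with total variance at most $T_x$. Since $\tau\ge\Lambda$, (A.6) gives
$$\|\xi_x\|^2\le C\Lambda(T_x+\alpha).\tag{A.8}$$
Thus $\mathcal T$ survives Step 3 if the constant in that step is large enough. In a regular round, every survivor satisfies
$$\|v_x\|^2\le C\Lambda\alpha,\qquad v_x:=W^{-1/2}(\lambda_x-z).\tag{A.9}$$

### Step 4

Suppose the round is regular. We claim that for every $B'$ with $\mathcal T\subseteq B'\subseteq B$, the mean $\mu'$ of $\lambda_x$ over $B'$ satisfies
$$\min_{u\in U}\|\mu'-\lambda_*-u\|_w^2\le\tau.\tag{A.10}$$
This is trivial if $d=\alpha$. Otherwise (A.2) holds and $d\ge S$.

Let $V,\Xi,\Xi'$ have rows $v_x,\xi_x,\xi'_x$ for $x\in B$, where the noise vectors come from the two batches of Step 4. Then $\hat A$ is the symmetric part of $(V+\Xi)^{\mathsf T}(V+\Xi')$, and $V$ has rank at most $S$. Put
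$$\eta=C_1\Lambda^3(\alpha+\sqrt{M\alpha}),\qquad A=V^{\mathsf T}V+\eta I,\qquad o_x=A^{-1/2}v_x .$$
By (A.7), (A.9) and regularity,
$$\sum_xo_xo_x^{\mathsf T}\preceq I,\quad \|o_x\|^2\le\min\Big(1,\frac{C\Lambda\alpha}\eta\Big),\quad \sum_xE\xi_x\xi_x^{\mathsf T}\preceq2MI,\quad E\|\xi_x\|^2\le C\alpha .$$
Apply (A.6), with (A.8), to $\sum o_x\xi_x^{\mathsf T}$ and to $\sum\xi_x\xi_x'^{\mathsf T}$. For large $C_1$ this gives
$$\|A^{-1/2}V^{\mathsf T}\Xi\|^2\le C\Big(\Lambda^3\alpha+\frac{\Lambda^2M\alpha}\eta\Big)\le\frac\eta{100},$$
$$\|\Xi^{\mathsf T}\Xi'\|\le C(\sqrt{\Lambda M\alpha}+\Lambda^2\alpha)\le\frac\eta{10}.$$
The first bound also holds for $\Xi'$. Therefore every unit vector $u$ satisfies
$$\big|u^{\mathsf T}\hat Au-\|Vu\|^2\big|\le0.3\,(\|Vu\|^2+\eta).$$

On the kernel of $V$, whose codimension is at most $d$, we have $u^{\mathsf T}\hat Au\le0.3\eta$. So the $(d+1)$-th eigenvalue of $\hat A$ is at most $0.3\eta$. It follows that $\|Vu\|^2\le\eta$ for every unit vector $u\perp U_0$.

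By the Cauchy–Schwarz inequality, the mean of any $m$ or more rows of $V$ is within $\sqrt{\eta/m}$ of $U_0$. Apply this to $B'$ and to $\mathcal T$, and subtract. The left side of (A.10) is then at most $4\eta/m$, which is at most $\tau$ when $C_2\ge4C_1$.

### Step 5

A coordinate is doubled only when $\bar w(y)<1/\tau$. Hence $w\le\bar w\le2\alpha w$ throughout, and the loop stops after $O(\alpha\Lambda)$ iterations. This holds for every $(d,\tau)$, so the code runs in polynomial time.

Let the columns of $F$ be a basis of $U$. Doubling $\bar w(y)$ adds $\bar w(y)$ to the total weight. It multiplies $\det(F^{\mathsf T}\bar W^{-1}F)$ by
$$1-P_{yy}/2\le e^{-\tau\bar w(y)/2}.$$
Over the whole loop, the determinant falls by a factor of at most $(2\alpha)^d$. At the end, therefore,
$$\|\bar w-w\|_1\le\frac{2d\log(2\alpha)}\tau\le\tau,\qquad K_{yy}\le\tau.\tag{A.11}$$

### Steps 6 and 7

For $u\ge0$ define
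$$\sigma(u)=\Big(\sum_{y,y'}K_{yy'}^2u(y)u(y')\Big)^{1/2}=\|P\operatorname{diag}(u/\bar w)P\|_{\rm F}.$$
This function is monotone, homogeneous and subadditive, and $\sigma(\bar w)=\sqrt d$. Since $\sum_{y'}P_{yy'}^2=P_{yy}\le\tau\bar w(y)$,
$$\sigma(u)^2\le\sum_yP_{yy}\frac{u(y)^2}{\bar w(y)^2}\le\tau\|u\|_{\bar w}^2.\tag{A.12}$$

Write $\sigma_x=\sigma(\lambda_x)$. The statistic of Step 6 has mean $\sigma_x^2$. The matrix $K^{(2)}=(K_{yy'}^2)$ is positive semidefinite with entries in $[0,\tau^2]$, so Cauchy–Schwarz gives $(K^{(2)}\lambda_x)(y)\le\tau\sigma_x$. By (A.5), the variance is at most
$$2\tau\sigma_x^3+\tau^2\sigma_x^2\le(\sigma_x^2+136\tau^2)^2/16 .$$
By (A.4), all of $\mathcal T$ survives, and every survivor satisfies
$$\sigma_x+\sigma_{x_0}\le4\rho\le C(\sigma_{x_0}+\tau).\tag{A.13}$$

The statistic of Step 7 has mean $\Delta_x=(\lambda_x-\lambda_*)^{\mathsf T}K(\lambda_x-\lambda_*)$. Take $\Sigma=\operatorname{diag}(\lambda_x+\lambda_*)$, for which $\|K^{1/2}\Sigma K^{1/2}\|_{\rm F}\le4\rho$. By (A.5), the variance is at most
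$$8\rho\Delta_x+16\rho^2\le(\Delta_x+64\rho)^2/16 .$$
By (A.4), all of $\mathcal T$ survives again, and every survivor satisfies
$$\Delta_x\le128\rho.\tag{A.14}$$
In particular, $\mathcal T$ survives every round, whether or not it is regular.

### Progress of a round

Let $B'$ be the set at the end of the round, and let $\mu'$ be its mean. Suppose that $|B'|>|B_0|/2$. Then the round is regular, and
$$\mu'\le2\mu\le4\bar w .$$

Put $\delta=\|\mu'-\lambda_*\|_{\bar w}^2$, and split $\bar W^{-1/2}(\mu'-\lambda_*)$ into its parts in the range and the kernel of $P$. The first has squared norm at most $128\rho$, by (A.14) and convexity. The second has squared norm at most $\tau$, by (A.10) and $\bar w\ge w$. With (A.13), this gives $\delta\le C(\sigma_{x_0}+\tau)$.

On the other hand, $\lambda_*\le4\bar w+|\mu'-\lambda_*|$, so (A.12) gives $\sigma_{x_0}\le4\sqrt d+\sqrt{\tau\delta}$. Hence $\delta\le C(\tau+\sqrt{\tau\delta})$, that is,
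$$\delta\le C\tau.\tag{A.15}$$

We now pass to the Hellinger distance. Let $H=h^2(\mu,\lambda_*)$ and $Y=\{y:\lambda_*(y)<\bar w(y)/4\}$. By (A.7) and (A.11),
$$\sum_{y\in Y}\bar w(y)\le4h^2(\bar w,\lambda_*)\le C(H+\tau).$$
Outside $Y$, bound $(\sqrt{\mu'}-\sqrt{\lambda_*})^2$ by $4(\mu'-\lambda_*)^2/\bar w$. Inside $Y$, bound it by $|\mu'-\lambda_*|$ and use Cauchy–Schwarz. We obtain
$$h^2(\mu',\lambda_*)\le4\delta+C\sqrt{\delta(H+\tau)}\le H/2+C\tau.\tag{A.16}$$

At most $\log_2n$ rounds discard half or more of $B$. Among $\lceil C\Lambda^2\rceil$ rounds there are therefore $\lceil\log_2(2n)\rceil+1$ consecutive ones to which (A.16) applies. Since $H\le2b\le2n$ always, the last of them starts with $H\le C\tau$. By (A.7), its output satisfies (A.3).

### Summing the redundancy

If $p\le Lq$ for two distributions, then $D(p\|q)\le(2+\log L)h^2(p,q)$ [18]. The candidate (4) obtained from (A.3) satisfies $h^2(p_{x_0},\hat p)\le C\tau/b$ and $\hat p\ge1/(\alpha(b+1))$. Since $t/b\le C\Lambda^3$,
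$$t\,D(p_{x_0}\|\hat p)\le C\Lambda^4\tau .$$
The next $t$ classes of $x_0$ are independent of the candidates, and the Bayes mixture adds only $\log(C\Lambda^4)$. If (A.3) fails, the uniform candidate costs at most $t\log\alpha$, which contributes at most $\Lambda$ in expectation. If $b=0$, the uniform candidate costs at most $C\Lambda^4$.

The grid contains a pair within a factor two of equality in each of (A.1) and (A.2). So these $t$ classes cost at most
$$C\Lambda^7\min\Big\{\sqrt\alpha+\frac\alpha m,\ \sqrt S+\frac{\alpha+\sqrt{M\alpha}}m\Big\}.$$

For fixed $t$, the $j$-th context of a state to reach $t$ examples has $m=j$. Summing the harmonic series over the $S$ states gives at most $C\Lambda^8\Gamma$. There are $O(\Lambda)$ values of $t$, and the first examples of the contexts cost at most $M\log\alpha$ in all. The theorem follows. ∎

## Appendix B Proof of Theorem 4

Suppose that a code has worst redundancy $\mathcal R$ at most (5). We construct a test that contradicts Assumption 1. Conversion to Gaussian entries, rotation and cloning are known reduction devices [16,19], and we describe the simple versions that we need.

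### Parameters

Fix a rational $\delta$ with $0<\delta\le\min(\varepsilon/4,1/10)$. The given matrix has $100M$ rows and $\alpha_0=\lfloor\alpha/2\rfloor$ columns. The planted sizes are
$$k_1=\big\lfloor100M\min\{M^{-1/2}\nu^{-\delta},\ \nu^\delta/S\}\big\rfloor,\qquad k_2=\lceil\sqrt\alpha\,\nu^{-\delta}\rceil .$$
They meet the conditions of Assumption 1, and both grow as powers of $\nu$.

Put $\pi=k_1/(100M)$. Let $r$ be the largest power of two with $r\pi\le\nu^\delta/S$, and let $J=\lfloor1/(r\pi)\rfloor$. For large $\nu$,
$$r\le2\sqrt M,\qquad J\le2S\nu^{-\delta},\qquad \frac{Mk_2}r\ge c\,\nu^{-3\delta}\min\{M\sqrt\alpha,S\sqrt{M\alpha}\}.\tag{B.1}$$

We describe the construction together with its distribution in the planted case.

### Gaussian rows

Keep $M$ of the rows. By [20], their indicators of being planted are within total variation $0.04$ of independent Bernoulli$(\pi)$ variables. We treat them as independent and charge $0.04$ to the error.

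Let $\theta=1/\log\nu$, and let $\phi_u$ be the density of $N(u,1)$. Replace each entry 1 by a sample from $\phi_\theta$. Replace each entry 0 by a sample from the density proportional to $(2\phi_0-\phi_\theta)_+$.

The function $2\phi_0-\phi_\theta$ is negative only beyond $(\log2)/\theta$, so a fair bit becomes $N(0,1)$ up to total variation $\nu^{-\omega(1)}$. Up to a total error $o(1)$, the entries are now independent unit Gaussians. Their mean is $\theta$ on the planted submatrix and zero elsewhere.

### Adding symmetric copies

Cut the rows into blocks of $r$ rows, and call a block *active* if it contains a planted row. This has probability $a=1-(1-\pi)^r$.

Let $I_1$ be the unknown set of planted columns. Choose independent uniform $k_2$-sets $I_2,\dots,I_J$, and put
$$\gamma=\frac1{1+a(J-1)}\ge\frac12 .$$
Form $\lfloor M/r\rfloor$ new blocks independently, as follows. With probability $\gamma$, take the next unused given block. Otherwise choose $j\in\{2,\dots,J\}$ uniformly, and generate a block with column set $I_j$, conditioned on being active.

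A new block is then active with column set $I_j$ with probability $\gamma a$, for every $j$ including $j=1$. In that case we say that it has *label* $j$. The distribution of the experiment is invariant under permutations of the labels.

Multiply each block by the orthogonal $r\times r$ Hadamard matrix. The noise remains independent and standard. In a block with label $j$, each row has mean $\ell\theta r^{-1/2}\mathbf 1_{I_j}$, where $\ell$ is an integer and $|\ell|$ is at most the number of planted rows in the block.

Since $r\pi\le\nu^{-1/2}$, with probability $1-o(1)$ no block has more than $\ell_0$ planted rows, for some $\ell_0$ independent of $\nu$. Call this event $\mathcal E$. It is symmetric in the labels, and on it there are at most $1+2\ell_0J\le S$ distinct row means.

### Generating examples

The $M'=r\lfloor M/r\rfloor$ rows serve as contexts. Let $k=\lceil\log^2\nu\rceil$. An entry distributed as $N(u,1)$ yields $k$ independent $N(u/\sqrt k,1)$ variables: append $k-1$ standard Gaussians, and apply a rotation that sends the first basis vector to $k^{-1/2}(1,\dots,1)$.

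Generate $n_0=M'\alpha_0\le n$ examples. For each, choose a cell $(x,y)$ uniformly and take an unused variable of that cell. The context is $x$, and the class is the pair consisting of $y$ and the sign of the variable. With probability $1-o(1)$, no cell is chosen more than $k$ times.

Up to this error, and given the means $u_{xy}$, the examples are independent, with uniform contexts and
$$p_x(y,\pm)=\Phi(\pm u_{xy}/\sqrt k)/\alpha_0 ,$$
where $\Phi$ is the standard normal distribution function. On $\mathcal E$, this is a rule with at most $S$ states.

### Recovering the columns

Run the code on these examples. Let $\hat p_x$ be the average, over $i\le n_0$, of the prediction that it would make at time $i$ if the current context were $x$. For every rule with at most $S$ states, convexity gives
$$E\sum_xD(p_x\|\hat p_x)\le\frac{M'\mathcal R}{n_0}=\frac{\mathcal R}{\alpha_0}.$$
By symmetry,
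$$E\Big[\mathbf 1_{\mathcal E}\sum_{x\text{ of label }1}D(p_x\|\hat p_x)\Big]\le\frac{\mathcal R}{\alpha_0J}.\tag{B.2}$$

The number of blocks with label 1 and exactly one planted row is binomial, with mean of order $M\pi\to\infty$. So, with probability $1-o(1)$, such blocks contain at least $cM/J$ rows. By (B.2) and Markov's inequality, with probability at least $0.9-o(1)$ one of these rows $x$ satisfies
$$D(p_x\|\hat p_x)\le\frac{C\mathcal R}{\alpha_0M}.$$

Put $\beta=\Phi(\theta/\sqrt{rk})-1/2$, so that $\beta^2\ge c/(r\log^4\nu)$. By (5), (B.1) and $\varepsilon\ge4\delta$, the last bound is $o(k_2\beta^2/\alpha_0)$.

Define
$$s(y)=\big|\sqrt{p_x(y,+)}-\sqrt{p_x(y,-)}\big|,$$
and define $\hat s(y)$ in the same way from $\hat p_x$. Then $s(y)\ge\beta/\sqrt{\alpha_0}$ on $I_1$, and $s(y)=0$ elsewhere. Moreover,
$$\sum_y(\hat s(y)-s(y))^2\le2h^2(p_x,\hat p_x)\le2D(p_x\|\hat p_x)=o(k_2\beta^2/\alpha_0).$$
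Only $o(k_2)$ columns can have $|\hat s-s|\ge\beta/(2\sqrt{\alpha_0})$. Hence all but $o(k_2)$ of the $k_2$ columns with the largest $\hat s$ belong to $I_1$.

### The test

Compute this set of $k_2$ columns for every context $x$. Answer "planted" if, for one of these sets, at least $k_1$ rows of the original binary matrix each have at least $0.9k_2$ ones in it.

In the planted case, this happens with probability at least $0.86-o(1)$. In the uniform case, Hoeffding's inequality bounds the probability that any such rows and columns exist by
$$(100M)^{k_1}\alpha_0^{k_2}e^{-0.32k_1k_2}=o(1),$$
whatever the code does. The test runs in polynomial time, and its two error probabilities sum to less than $1/3$ for all large $\nu$. This contradicts Assumption 1. ∎
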